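\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\set}[1]{\{#1\}}
\DeclareMathOperator{\vol}{vol}

\title{A note on the worst-case number of approximate lower-level solves\\ in semi-infinite program bounding methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harwood, Papageorgiou and Trespalacios~\cite{hpt} showed that the Blankenship--Falk lower bounds for a semi-infinite program converge if each lower-level solve attains a fixed fraction $\alpha$ of the largest constraint violation.
We ask how many such solves are needed by the best procedure, which may call the solver anywhere but builds its discretization from the points returned.
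We consider constraints with a bounded Lipschitz gradient in an $m$-dimensional index, with no convexity assumption and no limit on the number of decision variables.
For a fixed small tolerance, the worst-case number is $\alpha^{-\min\set{2m/3,\,(m+1)/2}+o(1)}$ as $\alpha\to0$.
On this class the Blankenship--Falk procedure is optimal within a constant factor when $m\ge4$, and within a factor $\alpha^{-o(1)}$ when $m=3$.
When $m\le2$, a modified procedure needs polynomially fewer solves.
\end{abstract}

\section{Introduction}

This note concerns the cost of bounding a semi-infinite program from below when its lower-level program is solved approximately.
In the notation of \cite{hpt}, the problem is
\begin{equation}
\tag{SIP}\label{eq:sip}
f^*=\inf_x\set{f(x): x\in X,\ g(x,y)\le0\ \ \forall y\in Y},
\end{equation}
where $X\subset\R^n$ and $Y\subset\R^m$, and the lower-level program is
\begin{equation}
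\tag{LLP}\label{eq:llp}
g^*(x)=\sup_y\set{g(x,y):y\in Y}.
\end{equation}
Blankenship and Falk~\cite{bf} replace $Y$ by a finite set, solve \eqref{eq:llp} at a minimizer of the relaxation, add the maximizer to the set, and repeat.
Lemma~2.2 of \cite{mitsos} asserts that any violated constraint may be added instead.
This is refuted in \cite{hpt}, where it is also proved that a violation of at least $\alpha g^*(x)$, for a fixed $\alpha>0$, gives convergence.

Both results of \cite{hpt} concern one rule for choosing where to solve \eqref{eq:llp}.
On their counterexample a different rule works at once: any violated constraint at $x=-\frac12+\eps$ brings the bound within $\eps$ of $f^*$.
One might therefore hope that a better rule makes the accuracy of the solver unimportant.
We show that it does not.
For constraints that are smooth in $y$, with $n$ unrestricted, we determine the power of $1/\alpha$ that the best rule must pay.

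The closest earlier estimates are the following.
With exact solves and Lipschitz constraints, packing arguments give $O(\eps^{-n})$ iterations for tolerance $\eps$ \cite{mb}, and $O(\eps^{-m})$ for optimized discretizations \cite{tjk}.
Rates for fixed grids are given in \cite{still}.
Oustry and Cerulli~\cite{oc} allow a relative error, and obtain $O(\alpha^{-2}\eps^{-1})$ iterations for strictly feasible convex problems with linear constraints and a strongly convex objective.
A lower bound for all discretization methods appears in \cite{tjk}, through an example in which every accurate discretization is large.
Our lower bound has a different cause: a single point is an exact discretization, but the solver need not reveal it.

We also draw on the theory of learning from counterexamples.
There the number of queries is at most a Helly-type number times the logarithm of the number of hypotheses \cite{bcgs}, and such products can be attained; see \cite{hlm} for a refinement and the history.
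Our modified procedure adapts that argument, and a single step of our hard instance is akin to Auer's lower bound for learning boxes \cite{auer}.
The configurations counted in Lemmas~\ref{lem:ordered} and~\ref{lem:turan} are versions, with a margin, of the semi-ladders and co-matchings of \cite{fpst}.
Counting points after moving them along normals goes back to Dudley~\cite{dudley74}.

\section{Sketch of the lower bounding procedures and claim}

Fix $m\ge1$ and let $Q=[0,1]^m$.
The letters $c$ and $C$ denote positive constants that depend only on $m$ and may change from line to line.

An \emph{instance} consists of nonempty compact sets $X\subset\R^n$ (for any $n$) and $Y\subset Q$, and continuous functions $f:X\to\R$ and $g:X\times Q\to\R$, such that $g$ is differentiable in $y$ and
\begin{equation}
\label{eq:smooth}
\norm{\nabla_yg(x,y)}\le1,\qquad
\norm{\nabla_yg(x,y)-\nabla_yg(x,y')}\le\norm{y-y'},
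\qquad\forall x\in X,\ y,y'\in Q.
\end{equation}
Let $\alpha\in(0,1]$.
When called at $x\in X$, an \emph{$\alpha$-solver} either reports correctly that $g^*(x)\le0$, or returns $y\in Y$ with
\[
g(x,y)\ge\alpha g^*(x)>0.
\]
This is the hypothesis of \cite[Lemma~2]{hpt}.
As there, the choice of $y$ is otherwise unrestricted, and it may depend on earlier calls.

A \emph{lower bounding procedure} knows $X$, $f$, $g$, $\alpha$ and a tolerance $\eps$.
It may compute without limit, and it calls the solver at adaptively chosen points of $X$.
If $Y^{LBD,k}$ is the set of points returned by the first $k$ calls, its bound is
\begin{equation}
\label{eq:lbd}
f^{LBD,k}=\inf_x\set{f(x):x\in X,\ g(x,y)\le0\ \ \forall y\in Y^{LBD,k}},
\end{equation}
with $\inf\emptyset=+\infty$.
When $Y$ is accessible only through the solver and $Y^{LBD,k}$ is nonempty, no larger bound can be justified, since all the answers are consistent with $Y=Y^{LBD,k}$.
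The \emph{standard procedure} is the one in \cite{bf,hpt}: it always calls the solver at a minimizer of \eqref{eq:lbd}.

We say that the bound is \emph{$\eps$-accurate} if
\[
f^{LBD,k}\ge f^*_\eps-\eps,\qquad\text{where}\quad f^*_\eps=\inf_x\set{f(x):x\in X,\ g^*(x)\le\eps}.
\]
By compactness, $f^*_\eps\to f^*$ as $\eps\to0$.

\begin{theorem}
\label{thm:main}
For each $m\ge1$ there is $\eps_0>0$ such that the following holds for all $\alpha\in(0,1]$ and $\eps\in(0,\eps_0]$.
Let
\[
\Lambda=\min\bigl\{\alpha^{-(m+1)/2}\eps^{-m/2},\ (\alpha\eps)^{-2m/3}\bigr\}.
\]
\begin{enumerate}
\item[(a)]
There are an instance and an $\alpha$-solver for which every lower bounding procedure needs at least
\[
c\Lambda\quad(m=1\text{ or }m\ge4),\qquad\qquad
c\Lambda e^{-C\sqrt{\ln(1/\alpha)}}\quad(m=2,3)
\]
calls to obtain an $\eps$-accurate bound.
In this instance $Y=Q$, the set $X$ is finite (with $n$ depending on $\alpha$ and $\eps$), $f$ and $g$ are linear in $x$, there is a strictly feasible point, and some one-point discretization has value $f^*$.
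\item[(b)]
For every instance and $\alpha$-solver, the standard procedure obtains an $\eps$-accurate bound within $C\alpha^{-(m+1)/2}\eps^{-m/2}$ calls.
For some instance and $\alpha$-solver it needs at least $c\alpha^{-(m+1)/2}\eps^{-m/2}$.
\item[(c)]
If $m\le2$, there is a procedure that, for every instance and $\alpha$-solver, obtains an $\eps$-accurate bound within $C(\alpha\eps)^{-2m/3}\ln^{2/3}(1/(\alpha\eps))$ calls.
\end{enumerate}
\end{theorem}

For fixed $\eps$, the worst-case exponents of $1/\alpha$ are therefore as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $m=1$ & $m=2$ & $m\ge3$\\ \hline
standard procedure & $1$ & $3/2$ & $(m+1)/2$\\
best procedure & $2/3$ & $4/3$ & $(m+1)/2$
\end{tabular}
\end{center}
The first term in $\Lambda$ is the minimum exactly when $\alpha^{3-m}\ge\eps^m$.
This always holds for $m\ge3$.
It reads $\alpha\ge\sqrt\eps$ for $m=1$, and $\alpha\ge\eps^2$ for $m=2$.

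\section{Proof of the claim}

Throughout, $\delta=\alpha\eps$ and $d=m-1$.

\subsection{Hard instance}

The idea is easiest to see when $m=1$.
The graph of $g(x,\cdot)$ has $\kappa$ separate ramps, and $x$ assigns the ranks $1,\dots,M$ to $M$ of them.
Along each ramp the constraint is violated up to a distance that grows with the rank.
The solver returns a point near the end of the violated part of the top-ranked ramp.
This only shows that this particular ramp cannot have the top rank.
About $\kappa$ calls are spent on the top rank, about $\kappa$ more on the next, and so on.
A ramp with $M$ levels of height $\delta$ has length about $\sqrt{M\delta}$, so $\kappa\approx(M\delta)^{-1/2}$.
Taking $M\approx\kappa/2$ gives about $\delta^{-2/3}$ calls.
In higher dimensions we nest this construction inside itself.

A \emph{game} on a set $A$, with positive integer \emph{height} $R$ and \emph{lifetime} $L$, consists of a finite nonempty family $\mathcal H$ of functions $A\to[0,R]$ and an answering rule.
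The rule receives any sequence of questions $H^1,H^2,\ldots\in\mathcal H$, one at a time, and answers $H^i$ with a point $a^i\in A$ such that $H^i(a^i)\ge1$.
After any $r<L$ questions there must be a \emph{survivor}, meaning some $S\in\mathcal H$ with
\[
S(a^i)\le H^i(a^i)-1,\qquad\forall i\le r.
\]

Given a game and integers $1\le\ell<\kappa$, a \emph{stack} is a choice of distinct $v_1,\dots,v_\ell\in\set{1,\dots,\kappa}$ and of $H_1,\dots,H_\ell\in\mathcal H$.
We identify it with the function $P$ on $\set{1,\dots,\kappa}\times A$ given by
\[
P(v_j,a)=(j-1)R+H_j(a),\qquad P(v,a)=0\quad\text{for } v\notin\set{v_1,\dots,v_\ell}.
\]

\begin{lemma}
\label{lem:stack}
The stacks form a game with height $\ell R$ and lifetime $\ell(\kappa-\ell)L$.
\end{lemma}
\begin{proof}
Keep a separate copy of the given rule for each pair $(v,j)$.
Play in phases $j=\ell,\ell-1,\dots,1$, each consisting of $(\kappa-\ell)L$ questions.
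At the start of phase $j$, distinct indices $v_i^*$ will have been fixed for all $i>j$.
Answer a stack $P=(v_i,H_i)_{i\le\ell}$ as follows.
\begin{itemize}
\item If $v_i\ne v_i^*$ for some $i>j$, take the largest such $i$ and answer $(v_i,a)$, for any $a$ with $H_i(a)\ge1$.
\item Otherwise put $i=j$, pass $H_j$ to copy $(v_j,j)$, and answer $(v_j,a)$, where $a$ is its reply.
\end{itemize}
In both cases
\begin{equation}
\label{eq:answer}
P(v_i,a)\ge(i-1)R+1
\qquad\text{and}\qquad
v_i\notin\set{v^*_{i+1},\dots,v^*_\ell},
\end{equation}
the latter because $v_{i'}=v^*_{i'}$ for all $i'>i$.

At the end of phase $j$, more than $\kappa-\ell$ indices are not yet fixed.
For one of them, say $v$, copy $(v,j)$ has received fewer than $L$ questions.
Fix $v_j^*=v$, and let $S_j$ be a survivor for that copy.

The stack $S=(v_j^*,S_j)_{j\le\ell}$ survives all the phases.
Indeed, consider an answer $(v_i,a)$ to a question $P$.
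If $v_i\ne v_i^*$, then \eqref{eq:answer} gives $S(v_i,a)\le(i-1)R\le P(v_i,a)-1$.
If $v_i=v_i^*$, then the answer came from copy $(v_i^*,i)$, so $S_i(a)\le H_i(a)-1$.
A shorter sequence of questions can be extended arbitrarily, so it too has a survivor.
After the last phase, answer with any point where $P\ge1$.
\end{proof}

Next we realize games by smooth functions.
Products of one-dimensional cutoffs give a constant $K=K(m)$ with the following property.
For any cube in $\R^d$ or $\R^m$, possibly a single point, and any \emph{margin} $\mu>0$, there is a $C^\infty$ \emph{cutoff} $\chi$ with values in $[0,1]$ that equals $1$ on the cube, vanishes outside the concentric cube whose side is longer by $2\mu$, and satisfies
\[
\norm{\nabla\chi}\le K/\mu,\qquad\norm{\nabla^2\chi}\le K/\mu^2.
\]
A function $H$ on $\R^d$ is \emph{smooth of width $w$} if it is $C^\infty$, vanishes outside $[0,w]^d$, and satisfies $\norm{\nabla^2H}\le K$.
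A game on $\R^d$ is smooth of width $w$ if all its functions are.
Its answers then lie in $[0,w]^d$.

\begin{lemma}
\label{lem:smoothgame}
For each $M\ge1$ there is a smooth game on $\R^d$ of width $w\in[\sqrt M,C\sqrt M]$ whose height and lifetime satisfy
\[
\eta M^{\min\set{1,d/2}}\le R\le M,\qquad L\ge\eta RM^{d/2}.
\]
Here $\eta=c$ if $d=0$ or $d\ge3$, and $\eta=ce^{-C\sqrt{\ln M}}$ if $d\in\set{1,2}$.
\end{lemma}
\begin{proof}
If $d=0$, then $\R^d$ is a point; take the single function $1$, with $R=L=1$.
For $d\ge1$, let $F(R,w)$ be the supremum of the lifetimes of smooth games with height $R$ and width $w$.
It is nondecreasing in $w$.

A \emph{bump} is a cutoff of a point with margin $1$.
Take $\lfloor w/2\rfloor^d$ nonoverlapping bumps, and answer each with its center.
Any bump that has not been asked survives, so
\begin{equation}
\label{eq:base}
F(1,w)\ge\lfloor w/2\rfloor^d\ge(w/4)^d,\qquad\forall w\ge2.
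\end{equation}
Next, let $b$ and $\ell$ be positive integers with $\ell<b^d$.
We claim that
\begin{equation}
\label{eq:rec}
F(\ell R,w)\ge\ell(b^d-\ell)F(R,w')
\qquad\text{if}\quad w'=w/b-2\sqrt{\ell R}>0.
\end{equation}
Divide $[0,w]^d$ into $\kappa=b^d$ equal cells.
In cell $v$ take a concentric core $o_v+[0,w']^d$, and its cutoff $\chi_v$ with margin $\sqrt{\ell R}$.
Starting from a smooth game with height $R$ and width $w'$, represent each stack by
\[
u\mapsto\sum_{j=1}^\ell\bigl((j-1)R\,\chi_{v_j}(u)+H_j(u-o_{v_j})\bigr).
\]
This function takes values in $[0,\ell R]$ and agrees with the stack on the cores.
In a core only $H_j$ contributes to the Hessian.
Outside the cores the Hessian has norm at most $\ell R\cdot K/(\ell R)=K$.
So Lemma~\ref{lem:stack} gives \eqref{eq:rec}.

\emph{Case $d\in\set{1,2}$.}
For bounded $M$ a single bump suffices, so assume that $b=2\lceil e^{\sqrt{\ln M}}\rceil$ is at most $\sqrt M$.
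Put $\ell=b^d/2$, $R_i=\ell^i$ and $w_i=b(3b)^i$.
For $i\ge1$ we have $\sqrt{R_i}\le b^i\le w_{i-1}$, and hence $w_i/b-2\sqrt{R_i}\ge w_{i-1}$.
By \eqref{eq:base} and \eqref{eq:rec}, $F(R_i,w_i)\ge\ell^{2i}=R_i^2$.
Take the largest $i$ with $w_i\le\sqrt M$.
Then $R_i\le M$, $i\le\sqrt{\ln M}$, and $b^i>\sqrt M/(3^{i+1}b^2)$.
Thus $R_i=2^{-i}b^{di}\ge\eta M^{d/2}$, and the lifetime is at least $R_i^2\ge\eta R_iM^{d/2}$.

\emph{Case $d\ge3$.}
Let $\tau_i=2^{10+i}$.
Let $R_0$ be the largest power of two not exceeding $M$, and let $w_0=\tau_0^4\sqrt{R_0}$.
While $R_i>1$, put
\[
b_i=\tau_i^2,\qquad\ell_i=\min\set{R_i,\tau_i^5},\qquad
R_{i+1}=R_i/\ell_i,\qquad w_{i+1}=w_i/b_i-2\sqrt{R_i}.
\]
We check by induction that $w_i\ge\tau_i^4\sqrt{R_i}$ whenever $R_i>1$.
This inequality implies
\[
w_{i+1}\ge(1-1/\tau_i)\,w_i/b_i\ge\tfrac12\tau_i^2\sqrt{R_i}\ge2.
\]
If $R_{i+1}>1$, then $\ell_i=\tau_i^5$, so $w_{i+1}\ge\frac12\tau_i^{9/2}\sqrt{R_{i+1}}\ge\tau_{i+1}^4\sqrt{R_{i+1}}$, as required.

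Write $\phi_i=F(R_i,w_i)/(R_iw_i^d)$.
Since $d\ge3$, we have $\ell_i\le b_i^d/\tau_i$, and \eqref{eq:rec} yields
\[
\phi_i\ge(1-1/\tau_i)^{d+1}\phi_{i+1}.
\]
The last $\phi_i$ is at least $4^{-d}$ by \eqref{eq:base}, and $\prod_i(1-1/\tau_i)\ge\frac12$.
Therefore $\phi_0\ge c$, which gives $F(R_0,w_0)\ge cR_0M^{d/2}$ with $M/2\le R_0\le M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Suppose first that $\alpha\le1/3$, and put
\[
M=\min\set{1/(3\alpha),\ \delta^{-m/3}}\ge1,
\qquad\text{so that}\quad\delta^{-m/2}\sqrt M\ge c\Lambda.
\]
Take the game of Lemma~\ref{lem:smoothgame}.
We use the coordinates $y/\sigma$, where $\sigma=C_1\sqrt\delta$ and $C_1=C_1(m)$ is chosen below.

We have $M\delta\le\eps\le\eps_0$.
If $\eps_0$ is small, one half of the cube $Q/\sigma$ therefore holds
\[
\kappa\ge\max\set{2,\ c(M\delta)^{-m/2}}
\]
nonoverlapping cubic cells of side $3w$.
The other half holds the support of a cutoff $\chi_0$ of a point, with margin $\alpha^{-1/2}$.
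In cell $v$, choose translated coordinates $(u_v,t_v)\in\R^d\times\R$ in which the cell is $[-w,2w]^m$.
Let $\chi_v$ be the cutoff of $[0,w]^m$ with margin $w$.

Let $\ell=\min\set{\lfloor M/R\rfloor,\lfloor\kappa/2\rfloor}$, so that stacks take values in $[0,M]$.
For each stack $P$, define
\begin{equation}
\label{eq:G}
G_P=-1+\Bigl(1+\frac1\alpha\Bigr)\chi_0+\sum_{v=1}^\kappa\chi_v\cdot\Bigl(P(v,u_v)+2-\frac Mw\,t_v\Bigr),
\qquad
g(P,y)=2\delta\,G_P(y/\sigma).
\end{equation}
Let $X$ consist of the stacks and one more point $x^\circ$, with $g(x^\circ,\cdot)=-1$.
Set $f=0$ on the stacks and $f(x^\circ)=1$, and let $Y=Q$.
Identifying $X$ with the unit vectors of $\R^{|X|}$ makes $f$ and $g$ linear in $x$.

We check \eqref{eq:smooth}.
On cell $v$, the factor multiplying $\chi_v$ has absolute value at most $4M$, gradient of norm at most $Kw+M/w$, and Hessian of norm at most $K$.
Since $M\le w^2$, the product has Hessian of norm at most $C$.
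The term containing $\chi_0$ has Hessian of norm at most $2K$.
These bounds do not involve $C_1$, so we can choose $C_1$ to make $\norm{\nabla_y^2g}\le1/\sqrt m$.
The gradient vanishes at the point $y^\circ$ corresponding to the center of $\chi_0$, so \eqref{eq:smooth} follows.

On the cells, $G_P\le2M+1\le1/\alpha$.
Hence $g^*(P)=g(P,y^\circ)=2\eps$ for every stack $P$.
It follows that $f^*=f^*_\eps=1$, and that $\set{y^\circ}$ is an exact discretization.

When called at a stack $P$, the solver obtains an answer $(v,a)$ from the rule of Lemma~\ref{lem:stack}.
It returns the point $y$ of cell $v$ with $u_v=a$ and $t_v=wP(v,a)/M$.
There $\chi_v=1$, so for every stack $P'$,
\begin{equation}
\label{eq:value}
g(P',y)=2\delta\bigl(1+P'(v,a)-P(v,a)\bigr).
\end{equation}
In particular $g(P,y)=2\delta=\alpha g^*(P)$, so this is an $\alpha$-solver.
By \eqref{eq:value}, a survivor satisfies all the returned constraints.
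The bound thus equals $0$ until at least $\ell(\kappa-\ell)L$ calls have been made, and
\[
\ell(\kappa-\ell)L\ge c\eta\,\kappa M^{d/2}\min\set{M,\kappa R}.
\]
Here $\kappa M^{d/2}\ge c\delta^{-m/2}M^{-1/2}\ge cM$, because $M\le\delta^{-m/3}$.
Together with $R\ge\eta M^{\min\set{1,d/2}}$, this gives $\kappa R\ge c\eta M$ for every $d$.
The number of calls is therefore at least $c\eta^2\delta^{-m/2}\sqrt M\ge c\eta^2\Lambda$.
Since $M\le1/\alpha$, this is the stated bound.

If $\alpha>1/3$, then $\Lambda\le C\eps^{-m/2}$.
Place at least $c\eps^{-m/2}+1$ nonoverlapping rescaled bumps, of height $2\eps$ and width $C\sqrt\eps$, in $Q$.
In place of the stacks, use the sums of one common bump and one of the others.
The solver returns the center of the second bump, so each call excludes at most one point of $X$.
\end{proof}

\subsection{Standard procedure}

For an open ball $B\subset\R^m$ with center $o$ and radius $\rho$, define the \emph{depth} of a point $y$ by
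\[
\pi_B(y)=\rho^2-\norm{y-o}^2.
\]
Suppose that $g(x,y)\ge\theta>0$, and let $p=\nabla_yg(x,y)$.
Let $B_\theta(x,y)$ be the ball with center $y+p$ and squared radius $\norm p^2+2\theta$.
By \eqref{eq:smooth}, this ball $B$ satisfies
\begin{equation}
\label{eq:minorant}
\pi_B(y')=2\theta+2p\cdot(y'-y)-\norm{y'-y}^2\le2g(x,y'),\qquad\forall y'\in Q.
\end{equation}
We only use $\theta\le\sqrt m$, in which case the radius is at most $2m$.

\begin{lemma}
\label{lem:tube}
Let $y$ have depth $\Delta>0$ in a ball $B$ of radius $\rho$.
There is a compact set $T(B,y)\subset\R^m$, of volume at least $c\rho\Delta^{(m-1)/2}$, whose points $z$ satisfy $\norm{z-y}\le\frac34\rho$ and
\begin{equation}
\label{eq:tube}
\norm{z-y}^2+\Delta/8\le\norm{z-y'}^2+\tfrac12\max\set{\pi_B(y'),0},\qquad\forall y'\in\R^m.
\end{equation}
\end{lemma}
\begin{proof}
Let $y+p$ be the center of $B$, so that $\rho^2=\norm p^2+\Delta$.
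Take
\[
T(B,y)=\set{y+tp+e:\ \tfrac14\le t\le\tfrac12,\ \norm e\le\tfrac14\sqrt\Delta}.
\]
This is a neighborhood of a segment, with volume at least $c(\norm p+\sqrt\Delta)\Delta^{(m-1)/2}$.
The bound on $\norm{z-y}$ is immediate.
With $u=y'-y$, we have $\norm u^2-2p\cdot u=\Delta-\pi_B(y')$, and so
\[
\norm{z-y'}^2-\norm{z-y}^2=t\bigl(\Delta-\pi_B(y')\bigr)+(1-t)\norm u^2-2e\cdot u.
\]
The last two terms sum to at least $-2\norm e^2\ge-\Delta/8$, which gives \eqref{eq:tube}.
\end{proof}

If $y\in Q$ and $\rho\le2m$, then $T(B,y)$ lies in the fixed box $Q^+=[-2m,2m+1]^m$.

\begin{lemma}
\label{lem:ordered}
For $i=1,\dots,N$, let $y_i\in Q$ have depth $\Delta>0$ in a ball $B_i$ of radius $\rho_i\le2m$.
Suppose that $y_j\notin B_i$ for $j<i$, and that $\pi_{B_i}(y_j)\le s^2$ for all $i,j$, where $s>0$.
Then $N\le Cs\Delta^{-(m+1)/2}$.
\end{lemma}
\begin{proof}
Consider the sets
\[
E_i=\Bigl\{(z,r)\in T(B_i,y_i)\times\R:\ \norm{z-y_i}<r<\sqrt{\norm{z-y_i}^2+\Delta/8}\Bigr\}.
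\]
Both limits for $r$ are at most $\rho_i$, so they differ by at least $\Delta/(16\rho_i)$.
Thus $\vol E_i\ge c\Delta^{(m+1)/2}$.
If $j<i$ and $(z,r)\in E_i$, then \eqref{eq:tube} gives $r<\norm{z-y_j}$, so $(z,r)\notin E_j$.
The sets are therefore disjoint.
Finally, let $h(z)=\min_j\norm{z-y_j}$.
By \eqref{eq:tube}, every $E_i$ lies in $\set{(z,r):z\in Q^+,\ h(z)<r<h(z)+s}$, which has volume $s\vol Q^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\bar x^k$ and $\bar y^k$ be the successive minimizers and returned points.
The bound is $\eps$-accurate as soon as \eqref{eq:lbd} is infeasible or some minimizer has $g^*(\bar x^k)\le\eps$.
For $k\ge2$ we have $g(\bar x^k,\bar y^1)\le0$, and hence $g^*(\bar x^k)\le\sqrt m$.

Fix $\gamma\in(0,\sqrt m]$, and consider the iterations with $\gamma<g^*(\bar x^k)\le2\gamma$.
By \eqref{eq:minorant}, the points $\bar y^k$ and balls $B_{\alpha\gamma}(\bar x^k,\bar y^k)$ satisfy the hypotheses of Lemma~\ref{lem:ordered}, with $\Delta=2\alpha\gamma$ and $s^2=4\gamma$.
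So there are at most $C\alpha^{-(m+1)/2}\gamma^{-m/2}$ such iterations.
Summing over $\gamma=\eps,2\eps,4\eps,\ldots$ proves the upper bound.

For the lower bound, the case $\alpha>1/3$ is covered by the last example in the proof of (a).
Otherwise use \eqref{eq:G} with $M=\lfloor1/(3\alpha)\rfloor$ and $w=2\sqrt M$, and with the following functions in place of the stacks.
Fix $\lfloor\sqrt M\rfloor^d$ nonoverlapping bumps in $[0,w]^d$ (the constant $1$ if $d=0$).
For each cell $v$, each $j\in\set{1,\dots,M}$ and each bump $H$, take the function $P$ that equals $j-1+H$ for cell $v$ and $0$ for the other cells.
List these functions in order of nonincreasing $j$, and give them strictly increasing objective values in $[0,\frac12]$.
The solver answers $P$ as before, with $a$ the center of $H$.
By \eqref{eq:value}, this excludes no later function.
The standard procedure therefore visits all
$\kappa M\lfloor\sqrt M\rfloor^d\ge c\alpha^{-(m+1)/2}\eps^{-m/2}$
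of them before its bound exceeds $\frac12$.
\end{proof}

\subsection{Modified procedure}

Lemma~\ref{lem:ordered} shows that answers with a small gradient $\nabla_yg$ cannot be too numerous.
We now choose the calls so that every answer with a large gradient makes substantial progress.
Fix a threshold $s\in[\sqrt\delta,1]$.

\begin{lemma}
\label{lem:turan}
There is a number $D$, with $1\le D\le Cs^{-1}\delta^{-(m-1)/2}$, that has the following property.
For $i=1,\dots,N$, let $y_i\in Q$ have depth at least $\delta/2$ in a ball $B_i$ with radius in $[s,2m]$.
Then some $B_i$ contains $y_j$ for at least $N/D$ indices $j$, and some $y_j$ lies in $B_i$ for at least $N/D$ indices $i$.
\end{lemma}
\begin{proof}
Join distinct $i$ and $j$ by an edge if $y_j\in B_i$ or $y_i\in B_j$.
If they are not joined, then by \eqref{eq:tube} the points of $T(B_i,y_i)$ are strictly closer to $y_i$ than to $y_j$, and the reverse holds on $T(B_j,y_j)$.
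These two subsets of $Q^+$ are then disjoint.
Comparing volumes, every independent set has size at most $I=Cs^{-1}\delta^{-(m-1)/2}$, where we may take $C\ge1$.

By Tur\'an's theorem, a graph with $N$ vertices and no independent set larger than $I$ has at least $(N^2/I-N)/2$ edges.
Including the pairs $(i,i)$, there are thus at least $N^2/(2I)$ ordered pairs with $y_j\in B_i$.
Both conclusions follow by averaging, with $D=2I$.
\end{proof}

A pair $(x,y)\in X\times Q$ with $g(x,y)\ge\delta$ is \emph{steep} if $\norm{\nabla_yg(x,y)}\ge s$, and \emph{flat} otherwise.
Let $\mathcal B_x$ be the family of balls $B_\delta(x,y)$ with $(x,y)$ steep, and put
\[
V_x=\set{y\in Q:\pi_B(y)>\delta\text{ for some }B\in\mathcal B_x}.
\]
For $B\in\mathcal B_x$ and $0\le\theta\le\delta$, the set $\set{\pi_B>\theta}$ is a ball with depth function $\pi_B-\theta$ and radius in $[s,2m]$.

\begin{lemma}
\label{lem:types}
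There is a finite family $\mathcal W$ of subsets of $Q$, with $\ln|\mathcal W|\le CD\ln^2(1/\delta)$, such that each $x\in X$ has a set $W_x\in\mathcal W$ with
\begin{equation}
\label{eq:sandwich}
V_x\subset W_x\subset\set{y\in Q:g(x,y)>0}.
\end{equation}
\end{lemma}
\begin{proof}
The functions $\pi_B$, for $B\in\mathcal B_x$ and $x\in X$, are $C$-Lipschitz on $Q$.
Choose a grid $\Gamma\subset Q$ with $\ln|\Gamma|\le C\ln(1/\delta)$, and a rounding $y\mapsto\hat y\in\Gamma$ that changes each of them by at most $\delta/4$.

Fix $x$.
Every point of $\hat V_x=\set{\hat y:y\in V_x}$ has depth at least $\delta/2$ in a ball $\set{\pi_B>\delta/4}$ with $B\in\mathcal B_x$.
By Lemma~\ref{lem:turan}, for every nonempty subset of $\hat V_x$, one such ball contains at least a fraction $1/D$ of it.
Choosing greedily, we cover $\hat V_x$ with at most $1+D\ln|\Gamma|$ of these balls.
Let $W_x$ be the set of $y\in Q$ for which $\hat y$ lies in a chosen ball.
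Then $V_x\subset W_x$.
If $y\in W_x$, then $\pi_B(y)>0$ for some $B\in\mathcal B_x$, so $g(x,y)>0$ by \eqref{eq:minorant}.

Balls in $\R^m$ have VC dimension $m+1$ \cite{dudley79}, so they cut out at most $(|\Gamma|+1)^{m+1}$ subsets of $\Gamma$ \cite{sauer}.
Each $W_x$ is determined by at most $1+D\ln|\Gamma|$ of these subsets, which gives the bound on $|\mathcal W|$.
\end{proof}

Call $W_x$ the \emph{type} of $x$.
It does not depend on $Y$.
The modified procedure keeps a number $U$, initially $+\infty$.
A \emph{candidate} is a point $x\in X$ that satisfies all the returned constraints and has $f(x)<U-\eps$.
While there are candidates, the procedure repeats the following steps.
\begin{enumerate}
\item
Let $\mathcal T$ be the set of types of the candidates.
For each $W\in\mathcal T$, choose a candidate $x_W$ of type $W$ whose objective value is within $\eps$ of the infimum over such candidates.
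Let $\mathcal T'$ consist of the $\lceil|\mathcal T|/2\rceil$ types with the smallest values $f(x_W)$.
\item
Choose $W\in\mathcal T'$ such that every $y\in Q$ with $(x_W,y)$ steep lies in at least $|\mathcal T'|/D$ members of $\mathcal T'$.
\item
Call the solver at $x_W$.
If it reports feasibility, or returns $y$ with $g(x_W,y)<\delta$, set $U=f(x_W)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
First we show that Step~2 is possible.
Otherwise each $W\in\mathcal T'$ has a steep pair $(x_W,y_W)$ with $y_W$ in fewer than $|\mathcal T'|/D$ members of $\mathcal T'$.
The point $y_W$ has depth $\delta$ in the ball $B_W=\set{\pi_{B_\delta(x_W,y_W)}>\delta}$, and $B_W\cap Q\subset W$ by \eqref{eq:sandwich}.
This contradicts the second conclusion of Lemma~\ref{lem:turan}.

The set of candidates never grows, and each call has one of three outcomes.

Suppose that $U$ is updated.
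Then $g^*(x_W)\le\delta/\alpha=\eps$, so $U\ge f^*_\eps$.
Every type $W'$ with $f(x_{W'})\ge f(x_W)$ loses all its candidates, since their objective values are at least $U-\eps$.
This removes at least half of $\mathcal T$.

Suppose that the returned $y$ makes $(x_W,y)$ steep.
By \eqref{eq:sandwich}, every type containing $y$ loses all its candidates.
By Step~2, this removes at least a fraction $1/(2D)$ of $\mathcal T$.
The first two outcomes together therefore occur at most $1+2D\ln|\mathcal W|$ times.

In the remaining outcome $(x_W,y)$ is flat.
The ball $B_\delta(x_W,y)$ then has squared radius at most $s^2+2\delta\le3s^2$.
By \eqref{eq:minorant} it contains no point returned earlier, since $x_W$ is a candidate.
By Lemma~\ref{lem:ordered}, this outcome occurs at most $Cs\delta^{-(m+1)/2}$ times.

The procedure thus stops after at most
\begin{equation}
\label{eq:total}
1+2D\ln|\mathcal W|+Cs\delta^{-(m+1)/2}
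\end{equation}
calls.
No candidate then remains, so its bound is at least $U-\eps\ge f^*_\eps-\eps$.
By Lemmas~\ref{lem:turan} and~\ref{lem:types}, \eqref{eq:total} is at most
\[
Cs^{-2}\delta^{-(m-1)}\ln^2(1/\delta)+Cs\delta^{-(m+1)/2}.
\]
Take $s=\delta^{(3-m)/6}\ln^{2/3}(1/\delta)$, which lies in $[\sqrt\delta,1]$ when $m\le2$ and $\eps_0$ is small.
Both terms are then of order $\delta^{-2m/3}\ln^{2/3}(1/\delta)$.
\end{proof}

\section{Remarks}

If the solver may return any violated constraint, as in \cite[Lemma~2.2]{mitsos}, then every lower bounding procedure can fail to converge, even with one decision variable.
Take $X=[0,4]$, $Y=[-1,2]$, $f(x)=x$ and $g(x,y)=1-(x-y)^2$, so that $f^*=3$.
The solver keeps an interval $[a,b]$ with $a<b$, initially $[0,1]$.
At $x\in(1,3)$ it returns $y=2$.
At $x\in[0,1]$ it first shrinks the interval to avoid $x$, and then returns $a-1$ if $x<a$, or $b+1$ if $x>b$.
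The current interval always satisfies all the returned constraints, so the bound never exceeds $1$.

The optimality in Theorem~\ref{thm:main} is among guarantees that make no use of the dimension of $x$ or of regularity in $x$, and this restriction is needed.
Suppose that $X\subset[0,1]^n$ and that $g$ is $1$-Lipschitz in $x$ for the maximum norm.
Partition $X$ into at most $\lceil4/\delta\rceil^n$ pieces of diameter at most $\delta/4$, and pick a point $x'$ in each.
For $x$ in the piece of $x'$, the set $W_x=\set{y\in Q:g(x',y)>\delta/4}$ satisfies \eqref{eq:sandwich}.
With $s=\sqrt{n\delta\ln(1/\delta)}$, the estimate \eqref{eq:total} becomes $C\delta^{-m/2}\sqrt{n\ln(1/\delta)}$ for every $m$.
(If this $s$ exceeds $1$, part~(b) gives the same estimate.)

The solver in part~(a) defeats every sequence of calls, so the lower bound also covers randomized procedures.
It does not cover methods that obtain points of $Y$ by other means, such as gridding an explicitly known box.
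We have counted only solver calls, and the modified procedure is not claimed to be efficient in any other respect.
Finally, for $m\le3$ the exponents are exact but the order is not fully determined: the upper and lower bounds differ by the factor $e^{C\sqrt{\ln(1/\alpha)}}$ in (a) when $m=2,3$, and by the logarithmic factor in (c) when $m\le2$.

\begin{thebibliography}{99}

\bibitem{auer}
P.~Auer.
On-line learning of rectangles in noisy environments.
In \emph{Proceedings of COLT}, pages 253--261, 1993.

\bibitem{bcgs}
J.~L. Balc\'azar, J.~Castro, D.~Guijarro, and H.~U. Simon.
The consistency dimension and distribution-dependent learning from queries.
\emph{Theoretical Computer Science}, 288:197--215, 2002.

\bibitem{bf}
J.~W. Blankenship and J.~E. Falk.
Infinitely constrained optimization problems.
\emph{Journal of Optimization Theory and Applications}, 19:261--281, 1976.

\bibitem{dudley74}
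R.~M. Dudley.
Metric entropy of some classes of sets with differentiable boundaries.
\emph{Journal of Approximation Theory}, 10:227--236, 1974.

\bibitem{dudley79}
R.~M. Dudley.
Balls in $\R^k$ do not cut all subsets of $k+2$ points.
\emph{Advances in Mathematics}, 31:306--308, 1979.

\bibitem{fpst}
G.~Fabia\'nski, M.~Pilipczuk, S.~Siebertz, and S.~Toru\'nczyk.
Progressive algorithms for domination and independence.
arXiv:1811.06799, 2018.

\bibitem{hlm}
S.~Hanneke, R.~Livni, and S.~Moran.
Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games.
arXiv:2102.01646, 2021.

\bibitem{hpt}
S.~M. Harwood, D.~J. Papageorgiou, and F.~Trespalacios.
A note on semi-infinite program bounding methods.
arXiv:1912.01763, 2019.

\bibitem{mitsos}
A.~Mitsos.
Global optimization of semi-infinite programs via restriction of the right-hand side.
\emph{Optimization}, 60:1291--1308, 2011.

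\bibitem{mb}
A.~Mutapcic and S.~Boyd.
Cutting-set methods for robust convex optimization with pessimizing oracles.
\emph{Optimization Methods and Software}, 24:381--406, 2009.

\bibitem{oc}
A.~Oustry and M.~Cerulli.
Convex semi-infinite programming algorithms with inexact separation oracles.
\emph{Optimization Letters}, 19:437--462, 2025.

\bibitem{sauer}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13:145--147, 1972.

\bibitem{still}
G.~Still.
Discretization in semi-infinite programming: the rate of convergence.
\emph{Mathematical Programming}, 91:53--69, 2001.

\bibitem{tjk}
E.~M. Turan, J.~J\"aschke, and R.~Kannan.
Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs.
arXiv:2303.00219, 2023.

\end{thebibliography}

\end{document}
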